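# Under Interpolation, a Sample Is Worth One Round of Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the strong growth condition with constant $\rho$, stochastic gradient methods attain deterministic first-order rates using $O(\rho)$ fresh samples per step. We ask whether a learner needs less data if it sees each sampled loss as an entire function and has unlimited computation. We prove that, for dimension-free guarantees, it does not. Every smooth function has a copy that is the population risk of a strong-growth problem on which $n$ samples achieve no more than about $n/\rho$ rounds of exact gradient queries.

This determines the sample complexity under strong growth up to constants. It is $\Theta(\rho L\Delta/\epsilon^2)$ for stationary points, $\Theta(\rho\sqrt{LR^2/\epsilon})$ for convex risks, and $\Theta(\rho\sqrt\kappa\log(1/\epsilon))$ for strongly convex risks, even quadratic ones. If the risk also has a Lipschitz Hessian, reaching an $\epsilon$-local minimizer requires $\Omega(\rho\,\epsilon^{-7/4})$ samples. The theorem holds for arbitrarily small noise. As a result, it also answers negatively a question of Foster et al. (2019) on convex risks with nonconvex losses.

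## 1 Introduction

When a model can fit all of its training examples at once, the noise in its stochastic gradients fades during training. The strong growth condition (SGC) formalizes this by bounding the second moment of the stochastic gradient by $\rho$ times the squared norm of the true gradient. Under SGC, stochastic gradient methods inherit deterministic rates [SR13, VBS19].

Roy, Balasubramanian, Ghadimi and Mohapatra [RBGM20] extended this principle to escaping saddle points. They showed that perturbed stochastic gradient descent reaches an $\epsilon$-local minimizer with $\tilde O(\epsilon^{-2})$ oracle calls. Their stochastic cubic Newton method needs $\tilde O(\epsilon^{-2.5})$ calls, and they suggested that SGC alone cannot deliver the deterministic Newton rate $\epsilon^{-1.5}$.

We consider the same problem,

$$\min_{x\in\mathbb R^d}\ \{f(x):=\mathbf E_{\xi\sim\mathcal D}[F(x,\xi)]\},\tag{1}$$

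and ask how much information SGC guarantees in a sample. The methods above evaluate a loss at one point and discard it. We allow a learner to do anything with the functions $F(\cdot,\xi_1),\dots,F(\cdot,\xi_n)$, and we charge only for $n$. This covers multiple epochs, variance reduction, higher derivatives, proximal steps and global minimization of the empirical risk.

There are good reasons to expect very few samples to suffice. Every stationary point of $f$ is stationary for almost every loss, as in realizable learning. When $\rho=1$, one sample reveals $f$ up to a constant. When the losses are convex, the dependence on the condition number is at most logarithmic (Lemma 2.1).

Our main result, Theorem 3.1, shows that this expectation is false for every $\rho>1$. It takes an arbitrary smooth function $h$ and produces a problem satisfying SGC whose population risk is an exact copy of $h$. On this problem, a learner with $n$ samples does no better than the best point in the subspace reached by about $n/\rho$ rounds of gradients of $h$. Chain-type lower bounds for first-order methods therefore become statistical lower bounds, multiplied by $\rho$ and with no logarithmic loss. Table 1 lists the consequences.

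| Population risk | Goal | Samples needed (**this paper**) | Samples sufficient [VBS19] |
|---|---|---|---|
| Nonconvex | $\Vert\nabla f\Vert\le\epsilon$ | $\Omega(\rho L\Delta\epsilon^{-2})$ | $O(\rho L\Delta\epsilon^{-2})$ |
| Nonconvex, Lipschitz Hessian | $\Vert\nabla f\Vert\le\epsilon$ | $\Omega(\rho L^{1/2}L_H^{1/4}\Delta\epsilon^{-7/4})$ | $O(\rho L\Delta\epsilon^{-2})$ |
| Convex | $f-f^*\le\epsilon$ | $\Omega(\rho\sqrt{LR^2/\epsilon})$ | $O(\rho\sqrt{LR^2/\epsilon})$ |
| Strongly convex | relative error $\epsilon$ | $\Omega(\rho\sqrt\kappa\log\frac1\epsilon)$ | $O(\rho\sqrt\kappa\log\frac1\epsilon)$ |

*Table 1: Dimension-free sample complexity under SGC for small $\epsilon$ (Theorem 4.1). All risks have $L$-Lipschitz gradient. The lower bounds hold for every learner.*

The last two rows use quadratic risks. Thus Nesterov's $\sqrt\kappa$ barrier limits what can be learned from data as well as what can be computed from queries. The second row shows that no way of using the samples obtains the rate $\epsilon^{-1.5}$ from SGC and smoothness of $f$ alone.

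Our bounds concern guarantees that do not depend on the dimension. The dimension of the hard instances is doubly exponential in a polynomial of $n$.

**More Related Works.** Foster et al. [FSS+19] separated sample complexity from oracle complexity for making gradients small. For convex losses with gradient variance $\sigma^2$, they showed that $O(\sigma^2\epsilon^{-2}\log^3(LR/\epsilon))$ samples suffice. In a footnote to their Section 4 they ask whether convexity of the individual losses can be removed. Theorem 4.2 shows that it cannot. Their sample lower bound $\Omega(\sigma^2/\epsilon^2)$, like that of [ABG+23], vanishes with the noise, whereas ours does not.

The lower bounds of [NY83, Nes04, CDHS20, CDHS21, ACD+23] count local oracle calls. So do the recent $\epsilon^{-7/4}$ bounds of [Zho26, ZWZ+26]. The bound of [CWZ+26] allows sample reuse but charges for each evaluation. None of these applies to a learner that sees entire losses.

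We borrow several ideas. Chain functions and hidden rotations come from the oracle lower bounds above, and making a sample informative with small probability comes from [ACD+23]. Random masks on exponentially many coordinates were used in [SSSS09] to defeat empirical risk minimization. Tensor powers are a standard way to amplify small differences. Smooth interpolation theorems were used in [DS20] to construct hard functions for SGD. The new step is to glue all the hidden copies of $h$ into one smooth function, which a sample can use without knowing which copy is the true one.

## 2 Preliminaries

Norms are Euclidean for vectors and operator norms for matrices. The loss $F$ is known and continuously differentiable in $x$, with $\mathbf E\nabla F(x,\xi)=\nabla f(x)$. The distribution $\mathcal D$ is unknown. We write $f^*=\inf f$. The parameters $\Delta$ and $R$ bound $f(0)-f^*$ and the norm of a minimizer, respectively. If $f$ is $\mu$-strongly convex, then $\kappa=L/\mu$.

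**Assumption 2.1 (Lipschitz Gradient).** The gradient $\nabla f$ is $L$-Lipschitz.

**Assumption 2.2 (Lipschitz Hessian).** The Hessian $\nabla^2f$ is $L_H$-Lipschitz. Taking $L_H=\infty$ means that this assumption is dropped.

**Assumption 2.3 (SGC).** For every $x$, $\ \mathbf E\|\nabla F(x,\xi)\|^2\le\rho\|\nabla f(x)\|^2$.

As in the first-order result of [RBGM20], the smoothness assumptions concern $f$. An $\epsilon$-local minimizer in their sense satisfies $\|\nabla f\|\le\epsilon$ together with a curvature condition. Lower bounds for making the gradient small therefore apply to it.

**Definition 2.1 (Sample Complexity).** A *learner* is any measurable, possibly randomized, map from $n$ independent samples $\xi_i\sim\mathcal D$ to a point $\hat x$. The *sample complexity* of a class of problems is the least $n$ such that, for every dimension and every loss, some learner succeeds with probability at least $2/3$ for every $\mathcal D$ that gives a problem in the class.

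We first record how well a learner can do with convex losses. The argument is a standard stability estimate for stochastic proximal steps; compare [AD19, FSS+19].

**Lemma 2.1.** *Let Assumptions 2.1 and 2.3 hold, let $f$ be $\mu$-strongly convex, and let every $F(\cdot,\xi)$ be convex. For $\epsilon\le1/2$, $O(\rho\log(\kappa/\epsilon))$ samples suffice to reach $f(\hat x)-f^*\le\epsilon(f(0)-f^*)$.*

**Proof.** Put $\eta=3/\mu$ and $x_0=0$. Let $\hat f$ be the average of $\lceil16\rho\rceil$ fresh losses, and let $x_{s+1}$ minimize $\hat f+\|\cdot-x_s\|^2/(2\eta)$. Define $y$ in the same way with $f$ in place of $\hat f$.

Strong convexity of the first objective gives $\|x_{s+1}-y\|\le\eta\|\nabla\hat f(y)-\nabla f(y)\|$. The standard properties of the proximal map give

$$\eta\|\nabla f(y)\|=\|x_s-y\|\le\|x_s-x^*\|,\qquad\|y-x^*\|\le\tfrac14\|x_s-x^*\|.$$

Since $y$ is independent of the fresh batch, SGC implies that the root mean square distance to $x^*$ halves at each step. Hence $\mathbf Ef(x_s)-f^*\le\kappa4^{-s}(f(0)-f^*)$, and Markov's inequality completes the proof. ∎

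**Remark 1.** Access to entire losses can thus replace $\sqrt\kappa$ by $\log\kappa$. A sample lower bound does not follow from an oracle lower bound without a further argument.

## 3 From Rounds of Gradients to Samples

In this section, $h:\mathbb R^k\to\mathbb R$ is any function with $L$-Lipschitz gradient and finite infimum $h^*$.

**Definition 3.1 (Gradient Spans).** Put $V_0=\{0\}$ and
$$V_{t+1}=V_t+\operatorname{span}\{\nabla h(a):a\in V_t\}.$$

The space $V_t$ contains every point that a method moving in the span of its gradients can reach in $t$ rounds, with any number of queries per round. For a quadratic, it is a Krylov space. For the zero-chains used in first-order lower bounds, it lies in the span of the first $t$ coordinates.

**Definition 3.2 (Copy).** A *copy of $h$ with offset $r$* is a function on $\mathbb R^d$ of the form

$$f(x)=h(U^\top x)+\frac L2\|x-z-UU^\top x\|^2,\qquad U^\top U=I_k,\quad U^\top z=0,\quad\|z\|=r.\tag{2}$$

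A copy equals $h$ on an affine subspace and grows quadratically away from it. The two terms in (2) act on orthogonal subspaces. A copy therefore has $L$-Lipschitz gradient and infimum $h^*$, and it inherits convexity, strong convexity and the Hessian Lipschitz constant. A copy of a quadratic is quadratic.

**Theorem 3.1.** *Fix $h$ as above, $\rho>1$, $q\in(1/\rho,1]$, $r>0$, $\delta\in(0,1/2)$ and an integer $t\ge1$.*

*a) There are a dimension $d$, a loss $F$ on a finite sample space, and a finite family of distributions $(\mathcal D_w)$ with the following properties.*

- *Every $\nabla F(\cdot,\xi)$ is Lipschitz, and every $\mathcal D_w$ satisfies Assumption 2.3.*
- *The population risk $f_w$ of $\mathcal D_w$ is a copy of $h$ with offset $r$.*
- *Let $w$ be uniformly random, and give any learner $n$ samples from $\mathcal D_w$. With probability at least $1-\delta-\mathbb P(\mathrm{Bin}(n,q)>t)$, its output satisfies*

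$$\|\nabla f_w(\hat x)\|\ge(1-\delta)\inf_{a\in V_t}\|\nabla h(a)\|,\qquad f_w(\hat x)-h^*\ge(1-\delta)\inf_{a\in V_t}\big(h(a)-h^*\big).\tag{3}$$

*b) Suppose that $r\ge\|\nabla h(0)\|/L$, and put $\nu=\min\{1,\rho q-1\}$. If $V_t$ in (3) is replaced by $V_{t'}$ for some $t'=O(t\log(t/(\delta\nu)))$, the following can also be ensured.*

- *The Lipschitz constant of $\nabla F(\cdot,\xi)$ has expectation at most $21L$ and never exceeds $22tL/(q\delta)$.*
- *For all $x$ and all $\xi$ in the support of $\mathcal D_w$, $\ \|q\nabla F(x,\xi)-\nabla f_w(x)\|\le11\|\nabla f_w(x)\|$.*

The proof is in Appendix A, and its outline is as follows. The secret is a long sign vector $w$. The directions added in round $j$ are placed along the tensor power $w^{\otimes m^j}$. An informative sample reveals all but a fraction $p$ of the coordinates of $w$.

All the copies of $h$ glue into one function whose gradient has Lipschitz constant of order $\sqrt m$. Using this function, one sample approximates $\nabla f_w$ at any fixed point with relative error of order $\sqrt{mp}$. Yet $t$ samples leave a fraction $p^t$ of $w$ unknown, which hides $w^{\otimes m^{t+1}}$ when $m^{t+1}p^t$ is large. Both requirements are met by fixing $mp$ small and taking $m$ large.

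**Remark 2.** The exchange rate of one round per sample is exact as $\rho\downarrow1$ and $r\downarrow0$. To see this, choose finite sets $A_s\subset V_s$ with $V_{s+1}=V_s+\operatorname{span}\nabla h(A_s)$. Suppose that $s$ samples give a consistent estimate $\hat U$ of $U$ on $V_s$. For $b\in A_s$, SGC and (2) show that $\nabla F(\hat Ub,\xi_{s+1})-U\nabla h(b)\to0$ in probability, uniformly in $d$. This extends the estimate to $V_{s+1}$. Hence $t$ samples suffice to approximate $z+Ua$ for any prescribed $a\in V_t$.

**Remark 3.** If $0$ is a saddle point of $h$, then $V_t=\{0\}$ for all $t$. The theorem then shows that no number of samples independent of $d$ guarantees a fixed decrease below the saddle value. Some dependence on $d$ is unavoidable when escaping saddle points, for every $\rho>1$.

## 4 Sample Complexity Bounds

We now apply Theorem 3.1 to particular functions. Below, $c$ and $C$ are positive absolute constants. The proofs are in Appendix B.

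**Theorem 4.1.** *Let Assumptions 2.1 and 2.3 hold with any $\rho>1$.*

*a) Let Assumption 2.2 hold with $L_H\in(0,\infty]$, and suppose that $\Delta\min\{L\epsilon^{-2},L_H^{1/2}\epsilon^{-3/2}\}\ge C$. The sample complexity of reaching $\|\nabla f(\hat x)\|\le\epsilon$ is at least*

$$c\,\rho\,\Delta\min\left\{\frac L{\epsilon^2},\ \frac{L^{1/2}L_H^{1/4}}{\epsilon^{7/4}}\right\}.$$

*For $L_H=\infty$, it is $\Theta(\rho L\Delta/\epsilon^2)$.*

*b) For convex $f$ and $\epsilon\le cLR^2$, the sample complexity of reaching $f(\hat x)-f^*\le\epsilon$ is $\Theta(\rho\sqrt{LR^2/\epsilon})$.*

*c) For strongly convex $f$ with $\kappa\ge9$ and $\epsilon\le\kappa^{-5}$, the sample complexity of reaching $f(\hat x)-f^*\le\epsilon(f(0)-f^*)$ is $\Theta(\rho\sqrt\kappa\log(1/\epsilon))$.*

*The lower bounds in b) and c) hold for quadratic $f$.*

**Remark 4.** The first-order analysis of [RBGM20] also uses the tail bound
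$$\mathbb P(\|\nabla F-\nabla f\|\ge s)\le2\exp\big(-s^2/(2(\rho-1)\|\nabla f\|^2)\big).$$
Theorem 3.1(b) with $q=1$ satisfies it whenever $\rho\ge100$. Thus $\Omega(\epsilon^{-7/4}/\log(1/\epsilon))$ samples remain necessary with this hypothesis. Their Newton method additionally assumes a moment bound on the stochastic Hessians. We make no claim under that assumption.

**Remark 5.** The contrast with Lemma 2.1 does not require extremely rough losses. Take $\rho=2$, $q=1$ and $\epsilon=\kappa^{-5}$, and apply Theorem 3.1(b) to the quadratic used for part c). Every loss then has an $O(\sqrt\kappa L)$-Lipschitz gradient, and $\Omega(\sqrt\kappa)$ samples are needed. With convex losses, $O(\log\kappa)$ samples suffice.

Since $\rho$ may be arbitrarily close to $1$, Theorem 3.1 also applies to the bounded-variance model of [FSS+19].

**Theorem 4.2.** *Let $L,R,\sigma>0$ and $\epsilon\le cLR$. Consider problems (1) in which $f$ is convex, satisfies Assumption 2.1, has a minimizer of norm at most $R$, and*

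$$\sup_x\mathbf E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2.$$

*Guaranteeing $\mathbf E\|\nabla f(\hat x)\|\le\epsilon$ on all such problems requires at least $c\sqrt{LR/\epsilon}$ samples, however small $\sigma$ is.*

**Remark 6.** For this class, [FSS+19] prove a sample lower bound $\Omega(\sigma^2/\epsilon^2)$ when $\epsilon\le\sigma/4$. They also give a first-order method using $\tilde O(\sqrt{LR/\epsilon}+\sigma^2/\epsilon^2)$ stochastic gradients. The sample complexity is therefore $\tilde\Theta(\sqrt{LR/\epsilon}+\sigma^2/\epsilon^2)$. Their exponential separation between samples and oracle calls disappears when the individual losses may be nonconvex.

## 5 Summary

We showed that every smooth objective can be realized under SGC in such a way that an entire sampled loss is worth only one round of gradients. For dimension-free guarantees, single-pass SGD and its accelerated version therefore use data optimally on smooth nonconvex, convex and strongly convex risks. Any improvement must use further structure, such as convexity of the losses or a bound on the dimension. We have not proved a matching upper bound for the second row of Table 1. We also leave open whether convex risks remain hard in polynomial dimension.

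## Appendix A. Proof of Theorem 3.1

The construction uses integers $T,D\ge2$, an even integer $m\ge2$, and $p\in(0,1)$. These are chosen at the end. Put

$$\Lambda=\max\{L,\|\nabla h(0)\|/r\},\qquad M=7\sqrt m\,\Lambda.$$

**Preliminaries I: the copies.** For $1\le j<T$, let $E_j=V_j\cap V_{j-1}^\perp$, and let $E_T=V_{T-1}^\perp$. Then $\mathbb R^k=E_1\oplus\dots\oplus E_T$, where some summands may be zero. Write $a_j$ for the component of $a$ in $E_j$, and put $a_{\ge j}=\sum_{i\ge j}a_i$.

For $2\le j\le T$, the point $a-a_{\ge j-1}$ lies in $V_{j-2}$, so the gradient there lies in $V_{j-1}$. Consequently,

$$\|(\nabla h(a))_{\ge j}\|\le\Lambda\|a_{\ge j-1}\|\quad(2\le j\le T),\qquad\|\nabla h(a)\|\le\Lambda(r+\|a\|).\tag{4}$$

Define the ambient space by

$$\mathbb R^d=\mathbb R^D\oplus\bigoplus_{j=1}^T\Big(E_j\otimes(\mathbb R^D)^{\otimes m^j}\Big),$$

and write its points as $x=(x_0,\dots,x_T)$. For $w\in\{\pm D^{-1/2}\}^D$, put

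$$u_j=w^{\otimes m^j},\qquad z_w=(rw,0,\dots,0),\qquad U_wa=(0,\,a_1\otimes u_1,\dots,a_T\otimes u_T).$$

Let $f_w$ be the copy (2) defined by $z_w$ and $U_w$. With $a=U_w^\top x$ and $e=x-z_w-U_wa$, we have $U_w^\top e=0$ and

$$\nabla f_w(x)=U_w\nabla h(a)+Le,\qquad\|\nabla f_w(x)\|^2=\|\nabla h(a)\|^2+L^2\|e\|^2.\tag{5}$$

We use the following dimension-free form of Whitney's extension theorem.

**Lemma A.1** ([Wel73, LeG09]; see also [ALM18]). *Let $S\subset\mathbb R^d$, $\varphi:S\to\mathbb R$, $g:S\to\mathbb R^d$ and $M>0$. Suppose that, for all $x,y\in S$,*

$$\varphi(y)-\varphi(x)-\tfrac12\langle g(x)+g(y),y-x\rangle\le\frac M4\|x-y\|^2-\frac1{4M}\|g(x)-g(y)\|^2.$$

*Then some $\Phi:\mathbb R^d\to\mathbb R$ with $M$-Lipschitz gradient satisfies $\Phi=\varphi$ and $\nabla\Phi=g$ on $S$.*

The next lemma is the gluing step.

**Lemma A.2.** *There is a single function $\Phi:\mathbb R^d\to\mathbb R$ with $M$-Lipschitz gradient such that, for all $w$ and $a$,*

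$$\Phi(z_w+U_wa)=h(a),\qquad\nabla\Phi(z_w+U_wa)=U_w\nabla h(a).$$

**Preliminaries II: the views.** A *view* of $w$ is a pair $v=(H,(w_i)_{i\notin H})$, where the random set $H\subset\{1,\dots,D\}$ contains each index independently with probability $p$. Let $\mathbb R^H$ be the space of vectors supported on $H$. The view determines both $rw+\mathbb R^H$ and $W=\operatorname{span}(w)+\mathbb R^H$. It therefore determines the affine subspace

$$\mathcal W_v=\{x:\ x_0\in rw+\mathbb R^H,\ \ x_j\in E_j\otimes W^{\otimes m^j}\ \text{for }1\le j\le T\}.$$

This subspace contains $z_w+U_w\mathbb R^k$. Let $P_v$ be the orthogonal projection onto $\mathcal W_v$, and define

$$G(x,v)=\Phi(P_vx)+\frac L2\|x-P_vx\|^2.$$

The function $G(\cdot,v)$ depends on $w$ only through $v$. The next two lemmas show that one view is accurate at each fixed point, while $t$ views do not locate the last block.

**Lemma A.3.** *The gradient of $G(\cdot,v)$ is $M$-Lipschitz. For all $w$ and $x$, and every view $v$ of $w$,*

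$$\|\nabla G(x,v)-\nabla f_w(x)\|\le(1+M/L)\|\nabla f_w(x)\|.$$

*For a random view of $w$,*

$$\mathbf E\|\nabla G(x,v)-\nabla f_w(x)\|^2\le\beta^2\|\nabla f_w(x)\|^2,\qquad\beta^2:=2p(1+M/L)^2.$$

**Lemma A.4.** *Let $w$ be uniform, and let $\hat x$ be computed from $t$ independent views of $w$ and independent randomness. Put $a=U_w^\top\hat x$. With the convention $0/0=0$,*

$$\mathbf E\frac{\|a_T\|^2}{\|\hat x_T\|^2}\le\left(\exp(-m^Tp^t)+\frac4{Dp^{2t}}\right)^{1/2}.$$

**Choice of parameters.** Put

$$\nu=\min\{1,\rho q-1\},\qquad\tau=\frac\delta{2t},\qquad\gamma=\frac{\nu\tau^2L^2}{128\Lambda^2},\qquad p=\frac\gamma m.$$

Since $1+M/L\le8\sqrt m\,\Lambda/L$, we have $\beta^2\le\nu\tau^2$ for every $m$. We require

$$m^Tp^t\ge\log(8/\delta^4),\qquad D\ge32\,\delta^{-4}p^{-2t}.\tag{6}$$

For part a), take $T=t+1$. Then $m^Tp^t=m\gamma^t$, so the first condition holds for a large even $m$. For part b), take $m=2$ and the least $T\ge2$ that satisfies it. In this case $\Lambda=L$, and $t':=T-1=O(t\log(t/(\delta\nu)))$. In both cases, choose $D$ last. Under (6), the bound in Lemma A.4 is at most $\delta^2/2$.

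**Finishing the proof.** We remove the bias of $G$ by adding a rare sample that reveals $w$. Define

$$C_w(x)=\frac{f_w(x)-(1-\tau)\mathbf E_vG(x,v)}\tau.$$

A sample from $\mathcal D_w$ has one of three types.

| Type | Probability | Data $\xi$ | Loss $F(\cdot,\xi)$ |
|---|---|---|---|
| null | $1-q$ | a fixed symbol | $0$ |
| ordinary | $q(1-\tau)$ | a random view $v$ of $w$ | $G(\cdot,v)/q$ |
| correcting | $q\tau$ | $w$ | $C_w/q$ |

The sample space is finite, the loss is a fixed function of $(x,\xi)$, and $\mathbf EF(x,\xi)=f_w(x)$ exactly.

*Strong growth.* By Jensen's inequality and Lemma A.3,

$$\|\nabla C_w-\nabla f_w\|\le\frac{1-\tau}\tau\,\beta\,\|\nabla f_w\|.\tag{7}$$

Conditionally on a non-null sample, $q\nabla F$ has mean $\nabla f_w$. Its variance is at most

$$\Big((1-\tau)\beta^2+\frac{(1-\tau)^2\beta^2}\tau\Big)\|\nabla f_w\|^2\le\frac{\beta^2}\tau\|\nabla f_w\|^2\le\nu\|\nabla f_w\|^2.$$

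Hence $\mathbf E\|\nabla F\|^2\le q^{-1}(1+\nu)\|\nabla f_w\|^2\le\rho\|\nabla f_w\|^2$ at every point.

*Regularity.* The gradients of $G$ and $C_w$ have Lipschitz constants at most $M$ and $(L+M)/\tau$. In part b), $M\le10L$. The Lipschitz constant of $\nabla F$ then has expectation at most $2M+L\le21L$, and it is always at most $11L/(q\tau)=22tL/(q\delta)$. The pointwise bound in part b) follows from Lemma A.3, (7) and $\beta\le\tau$.

*The learner's output.* The types of the samples are independent of $w$. Except with probability at most $\mathbb P(\mathrm{Bin}(n,q)>t)+t\tau$, at most $t$ samples are non-null and none is correcting. Recall that $t\tau=\delta/2$.

Condition on any such sequence of types. Lemma A.4 applies, after supplying extra views if necessary. By Markov's inequality, $\|a_T\|^2\le\delta\|\hat x_T\|^2$ except with probability $\delta/2$. Define $e$ from $\hat x$ as in (5). Since $\|\hat x_T\|^2\le\|a_T\|^2+\|e\|^2$, we obtain

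$$\|a_T\|\le\eta\|e\|,\qquad\text{where }\ 1+\eta^2=\frac1{1-\delta}.$$

The point $b=a-a_T$ lies in $V_{T-1}$. By Cauchy–Schwarz and (5),

$$\|\nabla h(b)\|\le\|\nabla h(a)\|+\eta L\|e\|\le\sqrt{1+\eta^2}\,\|\nabla f_w(\hat x)\|.$$

Similarly, smoothness and the inequality $\|\nabla h(a)\|^2\le2L(h(a)-h^*)$ give

$$h(b)-h^*\le\Big(\sqrt{h(a)-h^*}+\eta\sqrt{L/2}\,\|e\|\Big)^2\le(1+\eta^2)\big(f_w(\hat x)-h^*\big).$$

These imply (3) with the space $V_{T-1}$, which proves both parts. ∎

### A.1 Proofs of Lemmas related to the construction

**Proof of Lemma A.2.** Let $x=z_w+U_wa$ and $y=z_{w'}+U_{w'}b$. Put $s=\|x-y\|$, $A=\nabla h(a)$ and $B=\nabla h(b)$. Define

$$\alpha_j=1-\langle w,w'\rangle^{m^j},\qquad0\le j\le T.$$

Since $m$ is even and $1-\theta^m\le m(1-\theta)$ on $[-1,1]$,

$$0\le\alpha_1\le\dots\le\alpha_T\le1,\qquad\alpha_{j+1}\le m\alpha_j\quad(0\le j<T).\tag{8}$$

Expanding the distance block by block gives

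$$s^2=2r^2\alpha_0+\sum_{j=1}^T\Big[(1-\alpha_j)\|a_j-b_j\|^2+\alpha_j\big(\|a_j\|^2+\|b_j\|^2\big)\Big].\tag{9}$$

All terms are nonnegative. Because $\|a_j-b_j\|^2\le2(\|a_j\|^2+\|b_j\|^2)$, it follows that $\|a-b\|^2\le2s^2$.

Summation by parts and (4) yield

$$\begin{aligned}\sum_{j=1}^T\alpha_j\|A_j\|^2&=\alpha_1\|A\|^2+\sum_{j=2}^T(\alpha_j-\alpha_{j-1})\|A_{\ge j}\|^2\\&\le2\Lambda^2\alpha_1(r^2+\|a\|^2)+\Lambda^2\sum_{j=2}^T(\alpha_j-\alpha_{j-1})\|a_{\ge j-1}\|^2.\end{aligned}$$

In the last expression, the coefficient of $\|a_i\|^2$ is $\Lambda^2(\alpha_1+\alpha_{\min\{i+1,T\}})$. By (8), this is at most $2m\Lambda^2\alpha_i$. The coefficient of $r^2$ is at most $2m\Lambda^2\alpha_0$. Adding the same estimate for $b$ and using (9), we get

$$\sum_{j=1}^T\alpha_j\big(\|A_j\|^2+\|B_j\|^2\big)\le2m\Lambda^2s^2.\tag{10}$$

Put $g(x)=U_wA$ and $g(y)=U_{w'}B$. The expansion used in (9), together with (10), gives

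$$\|g(x)-g(y)\|^2\le\|A-B\|^2+2m\Lambda^2s^2\le3m\Lambda^2s^2.\tag{11}$$

Next,

$$\langle g(x)+g(y),y-x\rangle=\langle A+B,b-a\rangle-\sum_{j=1}^T\alpha_j\big(\langle A_j,b_j\rangle-\langle B_j,a_j\rangle\big).$$

By Cauchy–Schwarz, (9) and (10), the last sum has absolute value at most $\sqrt{2m}\,\Lambda s^2$. Averaging the Taylor bounds at $a$ and $b$ gives

$$\big|h(b)-h(a)-\tfrac12\langle A+B,b-a\rangle\big|\le\tfrac L2\|a-b\|^2\le\Lambda s^2.$$

Since $m\ge2$, we conclude that

$$\big|h(b)-h(a)-\tfrac12\langle g(x)+g(y),y-x\rangle\big|\le\sqrt{2m}\,\Lambda s^2.\tag{12}$$

Taking $s=0$ in (11) and (12) shows that the prescribed values and gradients are well defined on $S=\bigcup_w(z_w+U_w\mathbb R^k)$. Since $\sqrt2\le\frac74-\frac3{28}$, the same two inequalities verify the hypothesis of Lemma A.1 with $M=7\sqrt m\,\Lambda$. ∎

**Proof of Lemma A.3.** Let $\Pi$ be the orthogonal projector onto the direction space of $\mathcal W_v$. Then

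$$\nabla G(x,v)=\Pi\nabla\Phi(P_vx)+L(x-P_vx).$$

The two terms act on orthogonal subspaces, so $\nabla G$ is $M$-Lipschitz.

Put $Q=\Pi-U_wU_w^\top$, which is also an orthogonal projector. With $a,e$ as in (5), we have $P_vx=z_w+U_wa+Qe$. Lemma A.2 and the identity $\Pi U_w=U_w$ give

$$\nabla G(x,v)-\nabla f_w(x)=\Pi\big[\nabla\Phi(z_w+U_wa+Qe)-\nabla\Phi(z_w+U_wa)\big]-LQe.$$

This vector has norm at most $(M+L)\|Qe\|$. Moreover, $L\|e\|\le\|\nabla f_w(x)\|$, and $e$ does not depend on $H$. The pointwise bound follows. For the bound in expectation, it suffices to prove $\mathbf EQ\preceq2pI$.

The operator $Q$ is block diagonal. On block $0$ it projects onto $\mathbb R^H$, so its mean is $pI$.

For the other blocks, put $J=I_D-ww^\top$, and write the projector onto $W$ as $ww^\top+Q_H$. Then $0\preceq Q_H\preceq J$ and $\operatorname{rank}Q_H\le|H|$. After changing the signs of coordinates, we may assume that $w$ is constant. The matrix $\mathbf EQ_H$ then commutes with all coordinate permutations and annihilates $w$, so it is a multiple of $J$. Taking traces gives

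$$\mathbf EQ_H\preceq\frac{pD}{D-1}J\preceq2pJ.$$

On block $j$, the operator $Q$ is $I_{E_j}$ tensored with

$$\sum_{\emptyset\ne\mathcal I\subset\{1,\dots,m^j\}}Q_H^{\otimes\mathcal I}\otimes(ww^\top)^{\otimes\mathcal I^c},$$

where the superscripts specify tensor positions. In each summand, bound all but one of the factors $Q_H$ by $J$, and then take expectations. The mean of the sum is at most

$$2p\sum_{\mathcal I}J^{\otimes\mathcal I}\otimes(ww^\top)^{\otimes\mathcal I^c}=2p\,(J+ww^\top)^{\otimes m^j}=2pI.\qquad∎$$

**Proof of Lemma A.4.** Let $\Sigma=\mathbf E[u_Tu_T^\top\mid\text{views}]$. Given the views and the learner's randomness, the expectation of $\|a_T\|^2$ is

$$\langle\hat x_T,(I\otimes\Sigma)\hat x_T\rangle\le\|\Sigma\|_F\|\hat x_T\|^2.$$

Let $w'$ be a conditionally independent copy of $w$ given the views, and put $Z=\langle w,w'\rangle$. Then $\mathbf E\|\Sigma\|_F^2=\mathbf EZ^{2m^T}$.

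The variable $Dw_iw_i'$ equals $1$ if some view reveals coordinate $i$, and it is a uniform sign otherwise. Thus $Z$ is an average of $D$ independent signs with mean $1-p^t$. By Chebyshev's inequality, $|Z-(1-p^t)|\le p^t/2$ except with probability $4/(Dp^{2t})$. On that event, $|Z|\le1-p^t/2$. Hence

$$\mathbf EZ^{2m^T}\le\exp(-m^Tp^t)+\frac4{Dp^{2t}}.$$

Jensen's inequality completes the proof. ∎

## Appendix B. Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** *Upper bounds.* Under SGC, a step of SGD with step size $1/(\rho L)$ decreases $f$ in expectation by at least $\|\nabla f\|^2/(2\rho L)$. A uniformly chosen iterate among the first $n$ therefore satisfies $\mathbf E\|\nabla f\|^2\le2\rho L\Delta/n$.

After $n$ stochastic gradients, the accelerated method of [VBS19] has expected suboptimality $O(\rho^2LR^2/n^2)$ for convex $f$. For strongly convex $f$, its expected suboptimality is $O\big((1-\frac1{\rho\sqrt\kappa})^n(f(0)-f^*)\big)$. Markov's inequality gives the stated upper bounds.

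*Lower bounds.* We apply Theorem 3.1(a) with

$$q=\min\{1,2/\rho\},\qquad\delta=\tfrac14,\qquad r=\|\nabla h(0)\|/L.$$

If $n\le\rho t/8$, then $\mathbb P(\mathrm{Bin}(n,q)>t)\le1/4$. For every learner there is thus a $w$ for which (3) holds with probability at least $1/2$.

If $a^*$ minimizes $h$, then $x^*=z_w+U_wa^*$ minimizes $f_w$. Our choice of $r$ satisfies $Lr^2/2\le h(0)-h^*$ and $r\le\|a^*\|$. Hence

$$f_w(0)-h^*\le2(h(0)-h^*),\qquad\|x^*\|^2\le2\|a^*\|^2.\tag{13}$$

It remains to choose $h$ and $t$.

**a)** The oracle bounds $\epsilon^{-2}$ and $\epsilon^{-7/4}$ are due to [CDHS20] and [Zho26]. To keep the proof self-contained, we give a chain with both exponents. It is obtained by subdividing a chain of the type used in [CDHS21].

Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=0$, with $\psi=1$ on $(-\infty,-\frac1{10}]\cup[\frac1{10},\frac12]$, and with $\psi=0$ on $[1,\infty)$. Put $\Upsilon(y)=\int_y^\infty\psi$. For integers $K,N\ge1$ and $a=(a_0,\dots,a_{NK})$, set $y_i=a_i/\sqrt K$ if $K$ divides $i$, and $y_i=a_i$ otherwise. Define

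$$g(a)=\frac{(y_0-1)^2}{2K}+\frac12\sum_{i=1}^{NK}(y_i-y_{i-1})^2+\frac1K\sum_{b=0}^N\Upsilon(y_{bK}).$$

Then $\min g=0$ and $g(0)\le(N+2)/K$. For an absolute constant $C_1\ge1$, the gradient of $g$ is $C_1$-Lipschitz and its Hessian is $C_1K^{-5/2}$-Lipschitz. Since $\psi(0)=0$, each round of gradients adds at most the next coordinate. Hence $a_{NK}=0$ on $V_{NK}$.

We claim that

$$a_{NK}=0\quad\Longrightarrow\quad\|\nabla g(a)\|\ge\tfrac19K^{-3/2}.\tag{14}$$

Write $Y_b=y_{bK}$, with $Y_{-1}=1$ and $Y_{N+1}=Y_N$. For $0\le b\le N$, consider the direction that changes $y_i$ at rate $(1-|i-bK|/K)_+$. Its norm in the $a$-coordinates is at most $\sqrt{3K}$. The derivative of $g$ along it is $S_b/K$, where

$$S_b=2Y_b-Y_{b-1}-Y_{b+1}-\psi(Y_b).$$

If $\min_{0\le b\le N}Y_b\le-\frac1{10}$, then $S_b\le-1$ at a minimizing index. Otherwise, let $b\ge0$ be the first index with $Y_b\le\frac12$, which exists because $Y_N=0$. Then $Y_{b-1}+Y_{b+1}\ge\frac25$. If $Y_b\le\frac1{10}$, this gives $S_b\le-\frac15$. If $Y_b>\frac1{10}$, then $\psi(Y_b)=1$ and $S_b\le-\frac25$. In every case some $|S_b|$ is at least $\frac15$, which proves (14).

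Now take $h(a)=(L/C_1)s^2g(a/s)$, with

$$K=\max\Big\{1,\Big\lceil\Big(\frac{L^2}{L_H\epsilon}\Big)^{1/4}\Big\rceil\Big\},\qquad s=\frac{18C_1\epsilon K^{3/2}}L,\qquad N=\Big\lfloor\frac{L\Delta}{648\,C_1\epsilon^2K^2}\Big\rfloor-2.$$

The gradient of $h$ is $L$-Lipschitz, and its Hessian has Lipschitz constant at most $L^2/(18C_1\epsilon K^4)\le L_H$. Also $h(0)-h^*\le\Delta/2$, so (13) gives $f_w(0)-h^*\le\Delta$.

Put $t=NK$. By (14), $\|\nabla h\|\ge2\epsilon$ on $V_t$, so (3) gives $\|\nabla f_w(\hat x)\|>\epsilon$. The hypothesis on $\Delta$ ensures that $N\ge1$ and $t\ge cL\Delta/(\epsilon^2K)$. This proves a).

**b)** We use the classical quadratic chain [Nes04]. Let $k=2t$, fix $a_0=R/(2\sqrt t)$, and define

$$h(a_1,\dots,a_k)=\frac L8\sum_{i=1}^k(a_i-a_{i-1})^2.\tag{15}$$

Its minimizer is $a^*=a_0\mathbf 1$, with $h^*=0$ and $\|a^*\|=R/\sqrt2$. By (13), $\|x^*\|\le R$.

For $v\in\mathbb R^k$ with $v_0=0$, we have $k^{-2}\|v\|^2\le\sum_i(v_i-v_{i-1})^2\le4\|v\|^2$. The eigenvalues of $\nabla^2h$ therefore lie in $[L/(16t^2),L]$. On $V_t$ the last $t$ coordinates vanish, so $\|a-a^*\|\ge R/2$. Consequently,

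$$h(a)\ge\frac{LR^2}{128t^2},\qquad\|\nabla h(a)\|\ge\frac{LR}{32t^2}\qquad(a\in V_t).\tag{16}$$

Taking $t=\lfloor\sqrt{LR^2/(256\epsilon)}\rfloor$ proves b).

**c)** Again following [Nes04], let $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, $k=t+1$ and $a_0=1$. Define

$$h(a_1,\dots,a_k)=\frac\mu2\sum_{i=1}^ka_i^2+\frac{L-\mu}8\Big[\sum_{i=1}^k(a_i-a_{i-1})^2+(1-\theta)a_k^2\Big].$$

Its Hessian lies between $\mu I$ and $LI$. Substituting into the stationarity equations shows that $a_i^*=\theta^i$. On $V_t$ we have $a_k=0$, so $h(a)-h^*\ge\frac\mu2\theta^{2t+2}$. Also,

$$h(0)-h^*\le\frac L2\,\frac{\theta^2}{1-\theta^2}\le\frac L2\,\theta^2\sqrt\kappa.$$

By (3) and (13), the learner's relative error is at least $\frac38\theta^{2t}\kappa^{-3/2}$.

Take $t=\lfloor\sqrt\kappa\log(1/\epsilon)/12\rfloor\ge1$. Since $\log(1/\theta)\le3/\sqrt\kappa$, we have $\theta^{2t}\ge\sqrt\epsilon$. The hypotheses also give $\kappa^{-3/2}\ge9\sqrt\epsilon$. The relative error thus exceeds $\epsilon$, which proves c). ∎

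**Proof of Theorem 4.2.** We use the quadratic (15) with $\ell=L/(3C_2)$ in place of $L$, where $C_2\ge1$ is an absolute constant fixed below. Apply Theorem 3.1(a) with $q=1$, $\delta=1/4$, $r=\|\nabla h(0)\|/\ell$ and $\rho$ close to $1$. Each $f=f_w$ is a nonnegative convex quadratic that vanishes at a point $x^*$ with $\|x^*\|\le R$.

The value $f(0)$ does not depend on $w$. We may therefore replace $F(x,\xi)$ by $F(x,\xi)-F(0,\xi)+f(0)$, and assume that $F(0,\xi)=f(0)$.

Let $\chi:\mathbb R^d\to[0,1]$ be a smooth radial cutoff that equals $1$ for $\|x\|\le4R$ and $0$ for $\|x\|\ge6R$. Choose it with $\|\nabla\chi\|\le C/R$ and $\|\nabla^2\chi\|\le C/R^2$. On its support, $f\le25\ell R^2$ and $\|\nabla f\|\le7\ell R$. We can thus fix $C_2$ so that $\|\nabla^2(\chi f)\|\le C_2\ell$. Define

$$\vartheta(x)=C_2\ell(\|x\|-2R)_+^2,\qquad\tilde F=\chi F+\vartheta,\qquad\tilde f=\chi f+\vartheta.$$

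*The new risk is admissible.* For $\|x\|\le4R$, $\tilde f$ is the sum of the convex functions $f$ and $\vartheta$. For $\|x\|\ge4R$, we have $\nabla^2\vartheta\succeq C_2\ell I$. Hence $\tilde f$ is convex. Its gradient is Lipschitz with constant $3C_2\ell=L$, and it attains its minimum $0$ at $x^*$.

*The variance is small.* On the support of $\chi$, SGC bounds the root mean square of $\nabla F-\nabla f$ by $7\sqrt{\rho-1}\,\ell R$. Integrating along the segment from $0$ bounds that of $F-f$ by $42\sqrt{\rho-1}\,\ell R^2$. Since

$$\nabla\tilde F-\nabla\tilde f=\chi\,(\nabla F-\nabla f)+(F-f)\nabla\chi,$$

the variance is at most $C(\rho-1)\ell^2R^2$ everywhere. We choose $\rho>1$ so that this is at most $\sigma^2$.

*The gradient remains large.* For $\|x\|\le2R$, we have $\nabla\tilde f=\nabla f$. For $2R\le\|x\|\le4R$, convexity of $f$ gives

$$\langle\nabla\tilde f(x),x-x^*\rangle\ge\|\nabla\vartheta(x)\|(\|x\|-R)\ge\tfrac13\|\nabla\vartheta(x)\|\,\|x-x^*\|.$$

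Thus $\|\nabla\vartheta\|\le3\|\nabla\tilde f\|$, and hence $\|\nabla f\|\le4\|\nabla\tilde f\|$. For $\|x\|\ge4R$, convexity of $\tilde f$ gives

$$\|\nabla\tilde f(x)\|\ge\frac{\vartheta(x)}{\|x-x^*\|}\ge\tfrac45\ell R.$$

Suppose that $n\le t$. By (3) and (16), $\|\nabla\tilde f(\hat x)\|\ge\ell R/(200t^2)$ with probability at least $3/4$. For some $w$, therefore, $\mathbf E\|\nabla\tilde f(\hat x)\|\ge\ell R/(300t^2)$. This exceeds $\epsilon$ for $t=\lfloor\sqrt{\ell R/(400\epsilon)}\rfloor$, which proves the theorem. ∎

## References

[ABG+23] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.

[ACD+23] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

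[AD19] H. Asi and J. C. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM Journal on Optimization*, 2019.

[ALM18] D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 2018.

[CDHS20] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[CDHS21] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points II: first-order methods. *Mathematical Programming*, 2021.

[CWZ+26] Q. Chen, W. Wu, H. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li and Z. Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.

[DS20] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.

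[FSS+19] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019. arXiv:1902.04686.

[LeG09] E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geometric and Functional Analysis*, 2009.

[Nes04] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[NY83] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[RBGM20] A. Roy, K. Balasubramanian, S. Ghadimi and P. Mohapatra. Escaping saddle-points faster under interpolation-like conditions. arXiv preprint, September 2020.

[SR13] M. Schmidt and N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. arXiv:1308.6370, 2013.

[SSSS09] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. COLT, 2009.

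[VBS19] S. Vaswani, F. Bach and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.

[Wel73] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, 1973.

[Zho26] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

[ZWZ+26] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
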